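\documentclass[a4paper,aps,prl,amsmath,amssymb,twocolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prob}{\operatorname{Prob}}

\begin{document}
\title{Coulomb Gas Rate Functions as Finite-Size Bounds for the Smallest Eigenvalue of the Wishart-Laguerre Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We ask whether the large deviation formulas of Katzav and P\'erez Castillo for the smallest Wishart-Laguerre eigenvalue are inequalities at finite size. When the parameter $u=1+M-N-2/\beta$ is positive and is used in place of $M-N$, we prove that they are upper bounds for every $N$, with no error term: for the right tail if $\beta\le2$ and for the left tail if $\beta\ge1$. This covers real and complex matrices. The right tail divided by the Coulomb gas formula is nonincreasing for $\beta\le2$, while the density divided by it is nondecreasing for $\beta\ge2$, and neither range of $\beta$ can be enlarged. For $u<0$ both monotonicities are reversed.
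\end{abstract}
\maketitle

Since the work of Chernoff \cite{Chernoff}, the rate function of a sum of independent variables has had two uses. It describes a limit, and it also bounds the tail for any number of summands. For random matrices, rate functions come from Dyson's Coulomb gas \cite{Dyson,DM,VMB}, in which the eigenvalues are replaced by a continuous fluid and the entropy is discarded. Nothing in this procedure indicates on which side of the truth the answer falls.

In applications the side matters. In compressive sensing, for example, a tail bound for the smallest eigenvalue is summed over many submatrices of a given size \cite{CT}. In last passage percolation, tail bounds for extreme Wishart eigenvalues are needed at many scales at once \cite{BBBK}.

Katzav and P\'erez Castillo \cite{KPC} computed the two rate functions of the smallest Wishart eigenvalue and found them close to the exact result already for an $11\times11$ matrix. For almost square matrices they proposed to retain one subleading term, a $\beta$-dependent shift of $M-N$. Our aim is to show that, with this shift, their formulas obey exact comparison principles at every size.

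We consider $N\ge1$ positive eigenvalues with joint PDF
\begin{equation}
\mathcal P(\bm\lambda)=\frac1{Z_u}\prod_{i}\lambda_i^{bu}e^{-b\lambda_i}\prod_{i<j}|\lambda_i-\lambda_j|^{2b},
\label{jpdf}
\end{equation}
where $b=\beta/2>0$ and $u>-1/b$ are real. For $\bm X^\dag\bm X$, with $\bm X$ an $M\times N$ Gaussian matrix, $u=1+M-N-2/\beta$. This is the shifted parameter $a(\beta)$ of \cite{KPC}. We write $P(t)=\Prob(\lambda_{\min}\ge t)$ and $\rho=-P'$. If $u=0$, translating all eigenvalues gives $P(t)=e^{-bNt}$. We assume $u>0$ unless stated otherwise.

The Mar\v{c}enko-Pastur edges $t_\pm=(\sqrt{N+u}\pm\sqrt N)^2$ are the zeros of
\[
D(w)=4Nw-(u-w)^2=(w-t_-)(t_+-w).
\]
We set
\begin{equation}
f(t,w)=\frac{(t-w)D(w)}{4tw},\quad p(t)=\max_{0<w\le t}f(t,w),
\label{pdef}
\end{equation}
so that $p=0$ on $(0,t_-]$, and
\[
I(t)=\int_0^tp(\tau)\,d\tau,\quad J(t)=\int_t^{t_-}\frac{\sqrt{-D(\tau)}}{\tau}\,d\tau,
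\]
with $J=0$ for $t\ge t_-$. We check below that, on their respective sides of $t_-$,
\begin{equation}
I=2N^2\Phi_+\!\left(\tfrac{t-t_-}N\right),\quad J=2N\Phi_-\!\left(\tfrac{t_--t}N\right),
\label{ident}
\end{equation}
where $\Phi_\pm$ are the rate functions of \cite{KPC} at $\alpha=u/N$. The Coulomb gas predictions for the two tails are therefore $e^{-bI}$ and $e^{-bJ}$.

Much is now known about such predictions asymptotically. There are large deviation principles with hard walls \cite{WZ} and complete $1/N$ expansions \cite{BG}. The tail of the limiting hard edge law was found up to a constant in \cite{RRZ}. That constant, and the left tail of the Tracy-Widom (TW) law for all $\beta$, have recently been determined \cite{LZ,Duan}. Forrester \cite{Forrester} pointed out that the almost square formula of \cite{KPC} is only an approximation, and Kumar \cite{Kumar} tested the formulas of \cite{KPC} numerically.

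At finite size, the bounds of Rudelson and Vershynin \cite{RV} and of Ledoux and Rider \cite{LR} contain unspecified constants. For the largest eigenvalue, sharp exponents are known asymptotically in a window of moderate deviations \cite{BBBK,MN}. The closest precedent known to us for an exact bound is Johansson's superadditivity argument \cite{Johansson}, which applies to the upper tail of the largest eigenvalue at $\beta=2$. Berman \cite{Berman} has obtained sharp deviation inequalities for linear statistics of the two-dimensional gas.

We prove the following statements for all $N\ge1$ and $u>0$. They involve the constant
\begin{equation}
K=b^{buN}e^{bC}\prod_{j=0}^{N-1}\frac{\Gamma(1+bj)}{\Gamma(1+bj+bu)},
\label{K}
\end{equation}
where $C=\int_0^N\!\int_0^u\ln(r+r')\,dr\,dr'$.

\smallskip\noindent
(A) \emph{If $\beta\le2$, then $Pe^{bI}$ is nonincreasing on $[0,\infty)$, with limit $K$. Hence, for all $t\ge0$,}
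\begin{equation}
Ke^{-bI(t)}\le P(t)\le e^{-bI(t)}.
\label{A}
\end{equation}
(B) \emph{If $\beta\ge2$, then $\rho e^{bI}$ is nondecreasing on $(0,\infty)$, with limit $bNK$.}

\smallskip\noindent
(C) \emph{If $\beta\ge1$, then $\rho e^{bJ}$ is nondecreasing on $(0,t_-]$, and on this interval}
\begin{equation}
1-P(t)\le\frac t{t_-}\,e^{-bJ(t)}.
\label{C}
\end{equation}
(D) \emph{If $\beta\ge2$ and $\kappa=1-2/\beta$, then for all $t\ge0$}
\begin{equation}
\frac{\int_t^\infty e^{-b(I+J)}d\tau}{\int_0^\infty e^{-b(I+J)}d\tau}\le P(t)\le e^{-b\left(\sqrt{I(t)}-10\kappa\right)_+^2}.
\label{Dst}
\end{equation}

\noindent
We also show that (A) fails for each $\beta>2$, and (B) for each $\beta<2$, when $u=N$ is large.

We begin by verifying \eqref{ident}. For $t>t_-$ the maximum in \eqref{pdef} is positive and is attained at some $w_*\in(t_-,t)$. The cubic $4twp-(t-w)D(w)$ in $w$ has a double zero there and leading coefficient $-1$. Calling its third zero $U$, we have
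\begin{equation}
p(t)-f(t,w)=\frac{(w-w_*)^2(U-w)}{4tw}.
\label{cubic}
\end{equation}
Put $\Delta=U-t$ and $\delta=t-w_*$. The constant and quadratic coefficients of the cubic, and its value at $w=t$, give
\begin{equation}
Uw_*^2=tu^2,\quad \Delta=4N+2(u-w_*),\quad p=\frac{\delta^2\Delta}{4t^2}.
\label{rel}
\end{equation}
Thus $U>t$ and $w_*=uy$ with $y=\sqrt{t/U}\in(0,1)$. The middle relation is then the equation for the upper edge of the constrained gas that is solved in \cite{KPC}. In terms of $y$ we have $\Delta=4N+2u(1-y)$ and
\[
t=\frac{y^2\Delta}{1-y^2},\qquad\frac{dt}{dy}=\frac{2y[\Delta-uy(1-y^2)]}{(1-y^2)^2}>0,
\]
so $w_*$ is unique and smooth in $t$. With $R=D(uy)/u=4Ny-u(1-y)^2$ one also finds
\begin{equation}
p=\frac{R^2}{4y^2\Delta},\qquad \frac{dU}{dy}=\frac{2R}{(1-y^2)^2}.
\label{R}
\end{equation}
Up to an additive constant, $N^2$ times the action of \cite{KPC} is
\begin{equation}
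\begin{split}
\mathcal S={}&\frac{N(t+U)}2-\frac{\Delta^2}{32}-N^2\ln\frac\Delta4+\frac u4(\sqrt U-\sqrt t)^2\\
&+\frac{u^2}4\ln(tU)-u(u+2N)\ln\frac{\sqrt U+\sqrt t}2 .
\end{split}
\label{action}
\end{equation}
Substituting the expressions in $y$ and differentiating gives
\[
\frac{d\mathcal S}{dy}=\frac{R^2[\Delta-uy(1-y^2)]}{2y\Delta(1-y^2)^2}=p\,\frac{dt}{dy}.
\]
Hence $I(t)=\mathcal S(t)-\mathcal S(t_-)$, where $U=t_+$ at $t=t_-$. This is the first half of \eqref{ident}. For the second half, the function $\Phi_-(x)$ of \cite{KPC} vanishes at $0$ and has derivative $\sqrt{x(x+\zeta_+-\zeta_-)}/[2(\zeta_--x)]$, with $\zeta_\pm=t_\pm/N$.

All four statements come from one loop equation. Evaluating such an equation at a real point beyond the wall is also the starting point of Duan's asymptotic analysis of the Gaussian ensemble \cite{Duan}; see \cite{LZ,Xu} for related uses. Here we determine the sign of the remainder instead of expanding it.

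For $t>0$ and real $w<t$ let
\[
G=\sum_i\frac1{\lambda_i-w},\qquad Q=\sum_i\frac1{(\lambda_i-w)^2},
\]
and $v(\lambda)=\lambda/(\lambda-w)$. In $\mathcal P^{-1}\sum_i\partial_i[v(\lambda_i)\mathcal P]$, the derivative of $v$ contributes $-wQ$, the one-body weight contributes $b(uG-N-wG)$, and the interaction contributes $-bw(G^2-Q)$. The total is $-B$, where
\[
B=b[N+(w-u)G+wG^2]+(1-b)wQ.
\]
We integrate over $t<\lambda_1<\dots<\lambda_N$. There $B$ is bounded, and $\mathcal P$ vanishes when two eigenvalues meet, so only the face $\lambda_1=t$ carries a flux:
\begin{equation}
\E\big[B\,\mathbf 1_{\lambda_{\min}\ge t}\big]=\frac{t\rho(t)}{t-w}.
\label{loop}
\end{equation}
Let $\langle\cdot\rangle_t$ denote the average given $\lambda_{\min}\ge t$, and $\E_t$ the average given $\lambda_{\min}=t$. The left side of \eqref{loop} equals $\int_t^\infty\rho(\tau)\E_\tau[B]\,d\tau$. Its integrand is continuous, by dominated convergence in the variables $\lambda_i-\tau$. So $\rho$ is continuously differentiable, and
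\begin{equation}
-\frac{t\rho'}{\rho}=(t-w)\,\E_t[B]-\frac w{t-w}.
\label{loop2}
\end{equation}
For $w\ne0$ we complete the square. With $g(w)=(u-w)/(2w)$,
\[
B=\frac{bD(w)}{4w}+wW,\quad W=b(G-g)^2+(1-b)Q,
\]
and Eqs.~\eqref{loop} and \eqref{loop2} become
\begin{align}
\frac\rho P&=bf(t,w)+\frac{w(t-w)}t\langle W\rangle_t,\label{haz}\\
-\frac{\rho'}\rho&=bf(t,w)+\frac{w(t-w)}t\Big[\E_tW-\frac1{(t-w)^2}\Big].\label{den}
\end{align}

The monotonicity in (A) now follows at once. If $b\le1$ then $W\ge0$, and \eqref{haz} gives $\rho/P\ge bf(t,w)$ for all $w\in(0,t)$. Optimising over $w$ yields $-(\ln P)'\ge bI'$. The limits in (A) and (B) are computed further below.

For (B) we need to control the variance of $G$. We use the following bound, which holds in any external field.

\smallskip\noindent
\emph{Let $\omega\ge0$ be continuous on $[0,1]$ and not identically zero, and let $V(\bm x)=\prod_{i<j}|x_i-x_j|$. If $\bm x\in[0,1]^n$ has PDF proportional to $\Omega(\bm x)=V(\bm x)^\beta\prod_i\omega(x_i)$, then}
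\begin{equation}
\Var\sum_ix_i\le\frac12\Big(1+\frac{\ln2}{4\beta}\Big)^2.
\label{var}
\end{equation}

To prove it, take two configurations $\bm x,\bm x'$ and put $T=\sum x_i-\sum x_i'$. Merge them into $\xi_1\le\dots\le\xi_{2n}$, and let $\bm o$ and $\bm e$ consist of the points of odd and even rank. We claim that
\begin{equation}
V(\bm x)V(\bm x')\le V(\bm o)V(\bm e)\,e^{4-4|T|}.
\label{sort}
\end{equation}
By continuity we may take the $\xi_i$ distinct. Let $\sigma_i=1$ if $\xi_i$ comes from $\bm x$ and $\sigma_i=-1$ otherwise, and let $\eta_i=(-1)^{i-1}$. Define $H(r)=\sum_{\xi_i\le r}\sigma_i$ and $\epsilon(r)=\sum_{\xi_i\le r}\eta_i$. Both vanish outside $[0,1]$, $\epsilon\in\{0,1\}$ is the parity of $H$, and $T=-\int_0^1H$. For $r<r'$ put
\[
\begin{split}
\Lambda(r,r')&=[H(r')-H(r)]^2-[\epsilon(r')-\epsilon(r)]^2\\
&=2\sum_{r<\xi_i<\xi_j\le r'}(\sigma_i\sigma_j-\eta_i\eta_j).
\end{split}
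\]
By parity, $\Lambda\ge0$. The integral of $(r'-r)^{-2}$ over $-L<r<\xi_i$, $\xi_j<r'<L$ is $\ln(L/2)-\ln(\xi_j-\xi_i)+o(1)$ as $L\to\infty$. Also $\sum_{i<j}(\sigma_i\sigma_j-\eta_i\eta_j)=0$, because $\sum\sigma_i=\sum\eta_i=0$. Therefore
\[
\begin{split}
\frac14\iint_{r<r'}\frac{\Lambda\,dr\,dr'}{(r'-r)^2}&=\frac12\sum_{i<j}(\eta_i\eta_j-\sigma_i\sigma_j)\ln(\xi_j-\xi_i)\\
&=\ln\frac{V(\bm o)V(\bm e)}{V(\bm x)V(\bm x')}.
\end{split}
\]
Keeping only the pairs with exactly one of $r,r'$ in $[0,1]$, we bound this from below by
\[
\int_0^1\frac{H^2-\epsilon}{4r(1-r)}\,dr\ge\int_0^1(4|H|-4)\,dr\ge4|T|-4.
\]
Here we used $H^2\ge\epsilon$ and $(|H|-2)^2\ge\epsilon$. This proves \eqref{sort}.

We next use the discrete Pr\'ekopa-Leindler inequality of Klartag and Lehec \cite{KL}. (Inequalities of this type were applied to log-gases in \cite{BKM} to prove log-concavity.) It states that if nonnegative functions on $\mathbb Z^L$ satisfy
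\[
F_1(\bm k)F_2(\bm k')\le F_3\big(\big\lfloor\tfrac{\bm k+\bm k'}2\big\rfloor\big)F_4\big(\big\lceil\tfrac{\bm k+\bm k'}2\big\rceil\big)
\]
for all $\bm k,\bm k'$, then $\sum F_1\sum F_2\le\sum F_3\sum F_4$.

Encode an $n$-point subset $\bm x$ of $\{1/L,\dots,L/L\}$ by $k_l=\#\{i:x_i\le l/L\}$. The rounded averages then encode $\bm e$ and $\bm o$. These are again $n$-point subsets, since a site occurs at most twice among the $\xi_i$. By \eqref{sort}, the hypothesis holds for $F_{1,2}=\Omega\,e^{\pm4\beta\sum x_i}$ and $F_3=F_4=e^{2\beta}\Omega$, extended by zero. As $L\to\infty$ the Riemann sums converge, and for independent samples $\bm x,\bm x'$ we obtain $\E\cosh(4\beta T)\le e^{4\beta}$. Since $\cosh\sqrt{\cdot}$ is convex, Jensen's inequality gives
\[
\tfrac12\exp\big(4\beta\sqrt{\E T^2}\big)\le e^{4\beta}.
\]
This is \eqref{var}, because $\E T^2$ is twice the variance.

We can now prove the monotonicity in (B). Given $\lambda_{\min}=t$, the other $N-1$ eigenvalues are mapped by $x=(t-w)/(\lambda-w)$ to a gas of the type just considered. Its weight is
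\[
\omega(x)=x^{-2-\beta(N-2)}(\lambda-t)^\beta\lambda^{bu}e^{-b\lambda},
\]
which extends continuously to $[0,1]$. For $\beta\ge2$ the right side of \eqref{var} is less than $1$, so the variance of $G$ under $\E_t$ is at most $(t-w)^{-2}$. For $N=1$ this variance is zero.

The continuous function $\E_tG-g(w)$ tends to $-\infty$ as $w\downarrow0$ and to $+\infty$ as $w\uparrow t$. Choose $w$ at which it vanishes. Since $Q\ge(t-w)^{-2}$ and $b\ge1$,
\begin{equation}
\E_tW\le\frac{b+(1-b)}{(t-w)^2}=\frac1{(t-w)^2}.
\label{Wb}
\end{equation}
Then \eqref{den} gives $-\rho'/\rho\le bf(t,w)\le bI'(t)$, as required.

We turn to the left tail, statement (C). Its assertions pass to the limit $\beta\downarrow1$ at fixed $N$ and $u$, so we take $\beta>1$. Let $\tilde G$ and $\tilde Q$ be the sums $G$ and $Q$ with the smallest eigenvalue omitted. In \eqref{loop2} the terms singular at $w=t$ cancel, leaving
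\[
\begin{split}
-t\rho'/\rho={}&b\big(w-u+2w\,\E_t\tilde G\big)\\
&+b(t-w)\,\E_t\big[N+(w-u)\tilde G+w\tilde G^2\big]\\
&+(1-b)(t-w)w\,\E_t\tilde Q .
\end{split}
\]
The conditional PDF contains the factors $(\lambda_j-t)^\beta$ with $\beta>1$, so $\E_t\tilde Q$ and $\E_t\tilde G^2$ are finite at $w=t$. By monotone convergence we may take both the value and the left $w$-derivative of this identity there. With all sums now evaluated at $w=t$, and $m=\E_t\tilde G$, we get
\begin{gather}
t\rho'/\rho=b(u-t-2tm),\label{l1}\\
t\,\E_t\tilde G^2-(u+2-t)m+N-1=\Big(3-\frac2\beta\Big)t\,\E_t\tilde Q.\label{l2}
\end{gather}

The Brascamp-Lieb inequality \cite{BL} states that, for a PDF $e^{-\mathcal V}$ on an open convex set with $\nabla^2\mathcal V$ positive definite, $\Var\phi\le\E[\nabla\phi\cdot(\nabla^2\mathcal V)^{-1}\nabla\phi]$ for smooth square integrable $\phi$. On $t<\lambda_2<\dots<\lambda_N$ every factor of the conditional PDF is log-concave, and so $\nabla^2\mathcal V\ge\operatorname{diag}[\beta(\lambda_j-t)^{-2}]$. Hence $\E_t\tilde G^2\le m^2+\E_t\tilde Q/\beta$, and \eqref{l2} gives
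\[
tm^2-(u+2-t)m+N-1\ge3\Big(1-\frac1\beta\Big)t\,\E_t\tilde Q\ge0.
\]
By \eqref{l1}, the continuous function $X=2+t\rho'/(b\rho)$ equals $u+2-t-2tm$. For $t\le t_-$ we have $0\le-D(t)\le u^2$, and the last inequality yields
\[
X^2\ge-D(t)+4u+4\ge\big(2+\sqrt{-D(t)}\big)^2.
\]
Thus $X$ has constant sign on $(0,t_-]$. Since $\rho(t)=\mathcal O(t^{bu})$ as $t\downarrow0$, $\rho'$ is positive somewhere in this interval, so the sign is positive. We conclude that $t\rho'/\rho\ge b\sqrt{-D(t)}$, which says that $\rho e^{bJ}$ is nondecreasing.

As $-D$ decreases on $(0,t_-]$, it follows that $\rho(\tau)\le\rho(t)(\tau/t)^{b\sqrt{-D(t)}}$ for $\tau\le t$. Integration in $\tau$ gives
\[
\frac{\rho(t)}{1-P(t)}\ge\frac{1+b\sqrt{-D(t)}}t .
\]
A second integration, from $t$ to $t_-$, gives \eqref{C}.

We now prove (D). By (B) and (C), the ratio of $\rho$ to the PDF proportional to $e^{-b(I+J)}$ is nondecreasing on $(0,\infty)$. The difference of the two PDFs therefore changes sign at most once, from negative to positive. This gives the lower bound.

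For the upper bound we may take $\kappa>0$, by (A), and $t>t_-$. We first note that $I\le p\delta$. Indeed $p'=\partial_tf(t,w_*)=pw_*/(t\delta)$. By \eqref{R}, $U$ increases with $t$, so $w_*=u\sqrt{t/U}$ satisfies $w_*'\le w_*/(2t)$. Hence $(p\delta)'=p(w_*/t+1-w_*')\ge I'$, and both functions vanish at $t_-$.

Put $Y(w)=\langle G\rangle_t-g(w)$. For $0<w<t$, Eqs.~\eqref{cubic} and \eqref{haz} give
\begin{equation}
\begin{split}
p-\frac\rho{bP}\le{}&\frac{(w-w_*)^2(U-w)}{4tw}\\
&+\frac{w(t-w)}t\big[\kappa\langle Q\rangle_t-Y^2\big].
\end{split}
\label{loss}
\end{equation}
We claim that if $\sqrt{p\delta}>2\kappa$, the right side is at most $10\kappa\sqrt{p/\delta}$ for a suitable $w$.

Suppose first that $\delta\ge\min(\Delta/4,w_*)$, and take $w=w_*$. By \eqref{rel} and $D(w_*)>0$ we have $0<u-w_*\le\Delta/2$ and $(u-w_*)^2\le4Nw_*\le\Delta w_*$. Thus $u-w_*\le\sqrt{\Delta\delta}=2t\sqrt{p/\delta}$. Using $\langle Q\rangle_t\le(Y+g)/\delta$ and maximising over $Y$, we bound the right side of \eqref{loss} by
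\[
\frac{\kappa(u-w_*)}{2t}+\frac{\kappa^2}{4\delta}\le2\kappa\sqrt{p/\delta}.
\]

Suppose next that $\delta<\min(\Delta/4,w_*)$, so that $w_*>t/2$ and $U-w_*<5\Delta/4$. Define $\ell\in(0,\delta)$ by $\ell^2=2\kappa\delta^2/\sqrt{p\delta}$, and let $\mu=\pi\kappa/\ell$. Some $w\in[w_*,w_*+\ell]$ satisfies $\kappa Y'\le Y^2+\mu^2$, since otherwise $\arctan(Y/\mu)$ would increase by more than $\pi$ on this interval. Moreover $\langle Q\rangle_t=Y'+g'\le Y'$. At this $w$ the right side of \eqref{loss} is at most
\[
\frac{5\ell^2p}{2\delta^2}+\delta\mu^2=\Big(5+\frac{\pi^2}2\Big)\kappa\sqrt{p/\delta},
\]
which proves the claim.

Wherever $\sqrt I>10\kappa$, the claim and $I\le p\delta$ give
\[
\frac\rho{bP}\ge p\Big(1-\frac{10\kappa}{\sqrt I}\Big)=\frac d{dt}\big(\sqrt I-10\kappa\big)^2.
\]
Integration completes the proof of (D).

We next examine very large $t$, which fixes the limits in (A) and (B) and shows that the threshold $\beta=2$ is sharp. Translating all eigenvalues by $t$ gives $P(t)\sim t^{buN}e^{-bNt}Z_0/Z_u$. The Laguerre form of Selberg's integral gives $Z_0/Z_u=Ke^{-bC}$. In \eqref{action} we have $\Delta\to4N$, so
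\[
\mathcal S(t)=Nt-Nu\ln t+\tfrac32N^2-N^2\ln N+o(1).
\]
On the other hand,
\[
\begin{split}
2\mathcal S(t_-)={}&3N(N+u)-N^2\ln N+u^2\ln u\\
&-(N+u)^2\ln(N+u).
\end{split}
\]
Subtracting, we find $I=Nt-Nu\ln t+C+o(1)$. Hence $Pe^{bI}\to K$ for every $\beta>0$. Equation \eqref{loop} at $w=0$ reads $\rho/P=b(N-u\langle\sum\lambda_i^{-1}\rangle_t)$, which tends to $bN$, so $\rho e^{bI}\to bNK$. This completes (A) and (B). It also quantifies the mismatch in the constant term observed in \cite{KPC}.

To estimate $K$, write $\ln K$ as the integral over $0<r<u$ of
\[
b\int_0^N\ln(br+br')\,dr'-b\sum_{j=0}^{N-1}\psi(1+bj+br),
\]
where $\psi=\Gamma'/\Gamma$. The integrals of Frullani for $\ln$ and of Gauss for $\psi$ then give
\begin{equation}
\begin{split}
\ln K&=\int_0^\infty(1-e^{-bus})(1-e^{-bNs})\,k(s)\,\frac{ds}s,\\
k(s)&=\frac1{(e^s-1)(1-e^{-bs})}-\frac1{bs^2}.
\end{split}
\label{Kint}
\end{equation}
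The function $sk(s)$ is bounded and tends to $(b-1)/(2b)$ as $s\to0$. For $u=N\to\infty$, dominated convergence and $\int_0^\infty(1-e^{-s})^2s^{-2}ds=2\ln2$ give
\[
K=2^{(b-1)N+o(N)}.
\]
For $\beta>2$, the upper bound in \eqref{A} therefore fails, even with a prefactor depending on $\beta$. For $\beta<2$, note that $p(t)\ge f(t,u)\ge N/2$ when $t\ge2N$. Statement (B) would then imply $1\le bNK\int_0^\infty e^{-bI}dt=\mathcal O(N^2K)$, which is false for large $N$.

For complex matrices the two sides of \eqref{A} are very close. At $b=1$ we have $-k(s)=s^{-2}-[2\sinh(s/2)]^{-2}\le\min(\frac1{12},s^{-2})$. If $\nu=\min(N,M-N)\ge1$, then \eqref{Kint} gives
\[
\begin{split}
-\ln K&\le\int_0^\infty\min(1,\nu s)\min\big(\tfrac1{12},s^{-2}\big)\frac{ds}s\\
&=\frac18+\frac{\ln12}{24}+\frac{\ln\nu}{12}.
\end{split}
\]
Thus, for $\beta=2$ and all $t\ge0$,
\begin{equation}
0.79\,\nu^{-1/12}\le P(t)\,e^{I(t)}\le1 .
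\end{equation}
For complex matrices of the size plotted in \cite{KPC}, $N=11$ and $M=110$, the exact probability lies between $0.64$ and $1$ times the Coulomb gas formula along the whole tail.

The same argument gives an inequality on the TW scale, which is simplest to state for the largest eigenvalue. Take $u\ge0$ and $w>t$, and integrate $B\mathcal P$ over $0<\lambda_1<\dots<\lambda_N<t$. There is no flux at the origin, since $v(0)=0$. For $\beta\le2$ we obtain, as in \eqref{haz},
\[
\frac d{dt}\ln\Prob(\lambda_{\max}\le t)\ge b\,\frac{(w-t)D(w)}{4tw}.
\]
For $u=0$ and $t<4N$, the choice $w=(t+4N)/2$ makes the right side equal to $b(4N-t)^2/(16t)$, which is at least $b(4N-t)^2/(64N)$. Integrating up to $4N$, we find for $u=0$, $\beta\le2$, all $N$ and all $s\ge0$,
\begin{equation}
\Prob\big(\lambda_{\max}\le4N-2^{4/3}N^{1/3}s\big)\le e^{-\beta s^3/24}.
\label{TW}
\end{equation}
At $\beta=2$ this is the lower tail of exponential last passage percolation in an $N\times N$ square \cite{Johansson}. The corresponding bound of \cite{BBBK}, which allows any $\beta$, loses a factor $1-\varepsilon$ in the exponent and requires $N$ and $s$ large with $s\le N^{1/6-\varepsilon}$. By the edge limit of \cite{RRV}, the TW distribution function satisfies $F_\beta(-s)\le e^{-\beta s^3/24}$ for all $s\ge0$ and $\beta\le2$.

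The Gaussian ensemble is reached by letting $u\to\infty$ at fixed $N$ in the variables $(\lambda_i-u)/\sqrt u$. Rescaling \eqref{pdef} shows that $I(u)$ tends to
\[
N^2\int_{-2}^0\ \max_{-2\le r\le\tau}\frac{(\tau-r)(4-r^2)}4\,d\tau=\frac{N^2\ln3}2 .
\]
By (A), all eigenvalues of the Gaussian ensemble are positive with probability at most $3^{-\beta N^2/4}$, for every $N$ and $\beta\le2$. The asymptotic formula of Dean and Majumdar \cite{DM} is thus an upper bound for the GOE and the GUE.

We finally come to the universal functions found in \cite{KPC} for almost square matrices,
\[
\begin{split}
\Psi_+(x)&=\tfrac18\big(x-4\sqrt x+3+\ln x\big),\\
\Psi_-(x)&=\ln\tfrac{1+\sqrt{1-x}}{\sqrt x}-\sqrt{1-x}.
\end{split}
\]
They too give bounds for every $N$ and $u>0$:
\begin{align}
P\Big(\frac{u^2x}{4N}\Big)&\le e^{-\beta u^2\Psi_+(x)},\label{psi1}\\
1-P\Big(\frac{u^2x}{4N+2u}\Big)&\le e^{-\beta u\Psi_-(x)}.\label{psi2}
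\end{align}
The first holds for $x\ge1$ and $\beta\le2$, and the second for $0<x\le1$ and $\beta\ge1$.

For \eqref{psi1}, let $q=u/(2\sqrt{Nt})<1$. If $t\le4N$, take $w=qt\le u$. Then $(u-w)^2\le u^2=4Nqw$, so $f(t,w)\ge N(1-q)^2$. If $t>4N$, take $w=u$, so that $f(t,w)=N(1-u/t)\ge N(1-q)\ge N(1-q)^2$. Integrating $p\ge N(1-q)^2$ from $t=u^2/(4N)$ gives $I\ge2u^2\Psi_+(x)$, and (A) applies. For \eqref{psi2}, insert $-D(\tau)\ge u^2-(4N+2u)\tau$ in the definition of $J$. This gives $J\ge2u\Psi_-(x)$, and (C) applies.

The case $u=a(\beta)<0$, which includes real square matrices, was left open in \cite{KPC}. The tail of its $N\to\infty$ limit is covered by \cite{RRZ,LZ}. At finite $N$ the roles of upper and lower bounds are exchanged. Define now $p(t)=\min_{w<0}f(t,w)$. The minimum exists and is positive, because $f>0$ for $w<0$ and $f\to\infty$ at both ends. The derivation of \eqref{cubic}--\eqref{action} is unchanged, so $p=\mathcal S'$ with the same expression $\mathcal S$.

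\smallskip\noindent
\emph{For $-2/\beta<u<0$ and every $N\ge1$, the function $Pe^{b\mathcal S}$ is nondecreasing on $(0,\infty)$ if $\beta\le2$, and $\rho e^{b\mathcal S}$ is nonincreasing there if $\beta\ge2$.}
\smallskip

Indeed, the factor $w(t-w)/t$ in \eqref{haz} and \eqref{den} is now negative. For $\beta\le2$ this gives $\rho/P\le bp$. For $\beta\ge2$, note that $g$ increases from $0$ to $\infty$ on $(u,0)$, while $\E_tG$ is positive and continuous on $[u,0]$. They agree at some $w\in(u,0)$. There \eqref{Wb} holds, and so $-\rho'/\rho\ge bf(t,w)\ge bp$.

The two choices of $w$ used for \eqref{psi1} now give $p\le N(1+|q|)^2$. In the variable $z=Nt$, the slope of $-\ln P$ is therefore at most $b[1+|u|/(2\sqrt z)]^2$, for all $N$ and $\beta\le2$. This corresponds to changing the sign of $\sqrt x$ in $\Psi_+$. For real square matrices, where $u=-1$, it exceeds the slope given by Edelman's limiting law $e^{-z/2-\sqrt z}$ \cite{Edelman} by only $1/(8z)$.

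In summary, for $u>0$ and $1\le\beta\le2$ both Coulomb gas formulas for the smallest eigenvalue, taken at $\alpha=u/N$, are upper bounds at every matrix size. On the right, $\beta=2$ separates a monotone tail ratio from a monotone density ratio, and the sign of $u$ decides their direction. We do not know how far below $\beta=1$ statement (C) extends, nor the best constant that can replace $10$ in (D).

\end{document}
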